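\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Risk}{\mathcal{R}}

\title{One worst case for all spectral risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given the distributions of $d$ variables and a non-negative output function of them, the coupling which maximizes a spectral risk measure of the output generally changes with the risk measure. We ask how close one coupling can come to being the worst case for all spectral risk measures at once. We show that some coupling attains a fraction $c_d$ of every maximal value, where $c_d$ depends neither on the output nor on the marginals, and we determine the reciprocal of the best constant up to a vanishing additive error:
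\[
\frac1{c_d}=2+\sup_{x>0}\big(x^{-1/2}+d^{-1/(2x)}\big)^{-2}-o(1).
\]
In particular $c_d\sim\log\log d/\log d$. For $d\le4$ we prove that $c_d=(1+d^{-1/2})/2$; this is also the best constant, for every $d$, when only two expected shortfalls are considered. Finally, we solve the analogous problem for Value at Risk exactly for all $d$.
\end{abstract}

\tableofcontents

\section{Introduction}

A stress scenario usually has several users. Suppose that a loss $b(x_1,\dots,x_d)$ is driven by factors with known laws and unknown dependence. A pricing desk may care about its mean, a regulator about an expected shortfall, and a reinsurer about a much more remote tail. Each can ask for the least favourable coupling of the factors, and the three answers may be quite different. If only one joint model is to be simulated, it should be severe for all of them.

For a fixed spectral risk measure, the least favourable coupling is well studied. Ghossoub, Hall and Saunders \cite{GHS} developed its duality theory. Ennaji, M\'erigot, Nenna and Pass \cite{EMNP} recast the problem as multi-marginal optimal transport, and as partial transport in the case of expected shortfall; see \cite{CMN} for a numerical method and \cite{LWWZ} for other distortions. In the class solved explicitly in \cite[Section 4]{EMNP}, where the factors are scalar and $b$ is compatible and monotone, the maximizer has a notable feature: it does not depend on the spectral function. We ask how much of this feature survives for arbitrary non-negative outputs, on arbitrary spaces.

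Let $c_d$ be the largest number such that, for all marginals and all outputs $b\ge0$, a single coupling attains at least $c_d$ times the worst case value of every spectral risk measure. Since infinitely many tail levels compete for the same marginals, it is not evident that $c_d>0$. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:ell}
\ell_d+2-o(1)\le\frac1{c_d}\le\ell_d+2,
\qquad
\ell_d:=\sup_{x>0}\big(x^{-1/2}+d^{-1/(2x)}\big)^{-2}.
\end{equation}
The upper bound holds for every $d$, and $\ell_d\sim\log d/\log\log d$ grows very slowly: numerically, a factor of four suffices for $10^5$ variables. For few variables we find the constant exactly; for instance $c_3=(3+\sqrt3)/6$ and $c_4=3/4$ (Theorem~\ref{thm:small}). We do not determine its exact value for a given $d\ge5$.

The same constant answers a second question. Mao, Wang and Wu \cite{MWW} propose to evaluate risk on the supremum, in increasing convex order, of all admissible loss distributions. Under dependence uncertainty this amounts to averaging the values of partial transport problems, and $1/c_d$ is precisely the largest factor by which it can overstate the true worst case (Corollary~\ref{cor:MA}).

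The closest earlier work that we know of is in combinatorial optimization. Hassin and Rubinstein \cite{HR} showed that every weighted graph has a matching whose $k$ heaviest edges carry, for all $k$, at least $1/\sqrt2$ of the weight of the best matching with at most $k$ edges. A theorem of Kakimura and Makino \cite{KM} gives the factor $1/\sqrt d$ for $d$-uniform hypergraphs, which is optimal for integral matchings. For random matchings in graphs, Matuschke, Skutella and Soto \cite{MSS} obtained $1/\log4$, and showed that $(2+\sqrt2)/4$ cannot be exceeded. Kobayashi and Takazawa \cite{KT} studied random solutions of knapsack problems of extendibility $\mu$, proving a guarantee of order $1/\log\mu$ and an obstruction of order $\log\log\mu/\log\mu$. Couplings correspond to fractional matchings in $d$-partite hypergraphs. For $d\ge3$, the best guarantee depending on $d$ alone that these works offer is $1/\sqrt d$, and \eqref{eq:ell} improves on it exponentially. We borrow from \cite{MSS} the idea of converting a dual solution for a convex function of the weights (there, their square) into a dual solution for each cardinality.

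Section~\ref{sec:prelim} formulates the problem, and Section~\ref{sec:reduction} reduces it to an inequality for functions of one variable. Section~\ref{sec:many} proves \eqref{eq:ell}, and Section~\ref{sec:few} treats $d\le4$. The last section concerns Value at Risk, where the loss must be measured in probability rather than in value. The sharp factor there turns out to be the constant of Vovk and Wang \cite{VW} for the harmonic mean of $p$-values.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\paragraph{Assumptions and notation}
Let $d\ge2$, and let $\mu_1,\dots,\mu_d$ be probability measures on Polish spaces $X_1,\dots,X_d$. The set $\Gamma=\Gamma(\mu_1,\dots,\mu_d)$ of their couplings is convex and weakly compact. An \emph{output} is an upper semicontinuous function $b$ on $X_1\times\dots\times X_d$ such that
\[
0\le b(x)\le f_1(x_1)+\dots+f_d(x_d)
\]
for some continuous $f_i\in L^1(\mu_i)$. For $t\ge0$, the map $\gamma\mapsto\int(b-t)_+\dd\gamma$ is then finite, affine and upper semicontinuous on $\Gamma$. We write $b_\#\gamma$ for the law of $b$ under $\gamma$, and $F_\nu^{-1}$ for the quantile function of a law $\nu$. Logarithms are natural.

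\paragraph{Duality and minimax}
Kellerer's duality theorem \cite{Kel} states that, for every output $f$,
\begin{equation}\label{eq:duality}
\max_{\gamma\in\Gamma}\int f\dd\gamma
=\inf\Big\{\sum_i\int u_i\dd\mu_i\;:\;f(x)\le\sum_iu_i(x_i)\text{ for all }x\Big\},
\end{equation}
where the $u_i$ are real valued and integrable. Since $f\ge0$, we have $\sum_i\inf u_i\ge0$. After adding constants with sum zero, we may and always will take $u_i\ge0$.

We also use the minimax theorem \cite{Sion} in the following form. If $D\subset\R^q$ is convex, and $H:\Gamma\times D\to\R$ is concave and upper semicontinuous in its first argument, and convex and continuous in its second, then $\max_\Gamma\inf_DH=\inf_D\max_\Gamma H$.

\subsection{Universal couplings}

A spectral function is a non-decreasing $\alpha:[0,1]\to\R_+$ with integral one. It defines the risk measure $\Risk_\alpha(\nu)=\int_0^1F_\nu^{-1}(s)\alpha(s)\dd s$.

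\begin{definition}[Universal coupling]
A coupling $\gamma^*\in\Gamma$ is $c$-universal for $b$ if
\[
\Risk_\alpha(b_\#\gamma^*)\ge c\,\max_{\gamma\in\Gamma}\Risk_\alpha(b_\#\gamma)
\quad\text{for every spectral function }\alpha.
\]
We let $c_d$ be the supremum of the numbers $c$ for which a $c$-universal coupling exists for every choice of $d$ spaces, marginals and output.
\end{definition}

For $m\in(0,1]$ set
\begin{equation}\label{eq:RU}
E_m(\gamma):=\int_{1-m}^1F^{-1}_{b_\#\gamma}(s)\dd s
=\min_{t\ge0}\Big\{mt+\int(b-t)_+\dd\gamma\Big\}.
\end{equation}
The second expression is the formula of Rockafellar and Uryasev \cite{RU}. It shows that $E_m$ is concave and upper semicontinuous. The expected shortfall at tail level $m$ is $E_m/m$, and
\[
W(m):=\max_{\gamma\in\Gamma}E_m(\gamma)
\]
is the value of the partial transport problem of mass $m$ \cite[Remark 14]{EMNP}.

Every $\alpha$ is almost everywhere a mixture of the functions $m^{-1}\mathbf 1_{[1-m,1]}$. Hence $\gamma^*$ is $c$-universal if and only if $E_m(\gamma^*)\ge cW(m)$ for all $m$. By compactness, $c_d$-universal couplings always exist.

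\begin{remark}
Equivalently, the law of $b$ under $\gamma^*$ dominates, in increasing convex order, the law of $cb$ under any coupling. The guarantee therefore extends to $L^p$ norms and to suprema of spectral risk measures, such as the law invariant coherent risk measures of \cite{Kus}. If $b$ is only bounded below, our results apply to $b-\inf b$.
\end{remark}

\begin{remark}[There is no universal best case]
Take two uniform marginals on $\{1,\dots,n\}$, and let $b$ be $0$, $1$ or $\sqrt n$ according as $x_1<x_2$, $x_1=x_2$ or $x_1>x_2$. Under the diagonal coupling all spectral risks equal $1$, while a cyclic shift has mean $1/\sqrt n$. Every non-diagonal coupling charges $\{x_1>x_2\}$, so its expected shortfall is $\sqrt n$ at small levels. Thus every coupling misses some minimal risk by a factor of at least $\sqrt n$.
\end{remark}

\section{Reduction to a splitting problem for potentials}\label{sec:reduction}

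We first exchange the choice of the coupling with the choice of the tail level.

\begin{lemma}\label{lem:minimax}
Let $M\subset(0,1]$ and $c>0$. There is a $\gamma\in\Gamma$ with $E_m(\gamma)\ge cW(m)$ for all $m\in M$ if and only if
\begin{equation}\label{eq:mix}
c\sum_j\lambda_jW(m_j)\le\max_{\gamma\in\Gamma}\sum_j\lambda_jE_{m_j}(\gamma)
\end{equation}
for all finite families of distinct levels $m_j\in M$ and weights $\lambda_j>0$.
\end{lemma}

\begin{proof}
Necessity is clear. For finite $M$, sufficiency follows from the minimax theorem applied to $\sum_j\lambda_j(E_{m_j}(\gamma)-cW(m_j))$, with $\lambda$ in the simplex. The compact sets $\{E_m\ge cW(m)\}$, $m\in M$, therefore have the finite intersection property, which settles the general case.
\end{proof}

By a \emph{stop-loss function} we mean a function on $\R_+$ of the form
\[
\varphi(z)=\sum_{j=0}^k\lambda_j(z-t_j)_+,\qquad \lambda_j>0,\quad 0\le t_0<\dots<t_k .
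\]
We call the $t_j$ its thresholds, and denote by $\psi:\R_+\to[t_0,\infty)$ the inverse of its restriction to $[t_0,\infty)$. The function $\psi$ is increasing, concave and non-negative, hence subadditive. Moreover, $\varphi(z)\le v$ implies $z\le\psi(v)$.

\begin{definition}[Splitting]
For $\Lambda\ge1$, a $\Lambda$-splitting of $\varphi$ is a family of Borel functions $g_0,\dots,g_k:\R_+\to\R_+$ such that, for all $j$ and all $v,v_1,\dots,v_d\ge0$,
\begin{align}
\psi(v_1+\dots+v_d)-\Lambda t_j&\le g_j(v_1)+\dots+g_j(v_d),\label{eq:C1}\\
\lambda_0g_0(v)+\dots+\lambda_kg_k(v)&\le\Lambda v.\label{eq:C2}
\end{align}
\end{definition}

Neither the marginals nor the output appear in these conditions.

\begin{proposition}\label{prop:reduction}
Suppose that every stop-loss function with at most $q$ thresholds has a $\Lambda$-splitting. Then for any $q$ levels there is a coupling with $E_m\ge W(m)/\Lambda$ at each of them. If the hypothesis holds for all $q$, then $c_d\ge1/\Lambda$.
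\end{proposition}

\begin{proof}
Fix at most $q$ levels $m_j$, weights $\lambda_j>0$ and numbers $t_j\ge0$. After sorting and merging equal thresholds, $\varphi=\sum_j\lambda_j(\cdot-t_j)_+$ is a stop-loss function. Let $g_j$ be the member of a $\Lambda$-splitting attached to $t_j$.

Suppose that $u_i\ge0$ and $\varphi(b(x))\le\sum_iu_i(x_i)$. Then $b(x)\le\psi(\sum_iu_i(x_i))$, so \eqref{eq:C1} gives $(b(x)-\Lambda t_j)_+\le\sum_ig_j(u_i(x_i))$. Taking $t=\Lambda t_j$ in \eqref{eq:RU}, we get
\[
W(m_j)\le\Lambda m_jt_j+\sum_i\int g_j(u_i)\dd\mu_i .
\]
We sum with weights $\lambda_j$, use \eqref{eq:C2}, and take the infimum over the $u_i$. By \eqref{eq:duality} for $f=\varphi\circ b$,
\[
\frac1\Lambda\sum_j\lambda_jW(m_j)\le\max_{\gamma\in\Gamma}\sum_j\lambda_j\Big(m_jt_j+\int(b-t_j)_+\dd\gamma\Big).
\]
By the minimax theorem and \eqref{eq:RU}, the infimum of the right hand side over the $t_j$ is $\max_\gamma\sum_j\lambda_jE_{m_j}(\gamma)$. This is \eqref{eq:mix} with $c=1/\Lambda$, and Lemma~\ref{lem:minimax} gives both assertions.
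\end{proof}

\section{The sharp constant for many variables}\label{sec:many}

The number $\ell_d$ defined in \eqref{eq:ell} is finite, and letting $x\to\infty$ shows that $\ell_d\ge1$. For $N>\ell_d$, the choice $x=\log d/\log N$ gives $x^{-1/2}\ge\ell_d^{-1/2}-N^{-1/2}>0$. Squaring, we obtain
\begin{equation}\label{eq:key}
\Big(1-\sqrt{\ell_d/N}\Big)^2\le\ell_d\,\frac{\log N}{\log d}\qquad\text{for all }N>\ell_d .
\end{equation}

\subsection{Construction of a splitting}

At the threshold $t_j$, we ignore the variables with $v_i\le\varphi(t_j)/d$ and charge the others proportionally. The point is to bound the total charged to one variable over all thresholds.

\begin{lemma}\label{lem:upper}
Every stop-loss function has an $(\ell_d+2)$-splitting.
\end{lemma}

\begin{proof}
Write $\ell=\ell_d$ and $\Lambda=\ell+2$. For $v>0$ and $t\ge0$, set
\[
h_v(t)=\sup_{z\ge\psi(v)}\frac{z-(\ell+1)t}{\varphi(z)} .
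\]
This quantity is finite and positive, non-increasing in $v$, and convex and non-increasing in $t$. Define
\[
g_j(v)=\begin{cases}v\,h_v(t_j)&\text{if }v>\varphi(t_j)/d,\\0&\text{otherwise.}\end{cases}
\]

To check \eqref{eq:C1}, let $V$ be the sum of those $v_i$ which exceed $\varphi(t_j)/d$, so that $\sum_iv_i\le V+\varphi(t_j)$. If $V=0$, then $\psi(\sum_iv_i)\le t_j$ and there is nothing to prove. Otherwise we use the subadditivity of $\psi$, and then the choice $z=\psi(V)$ in the definition of $h_{v_i}$ for each $v_i$ contributing to $V$:
\[
\psi\Big(\sum_iv_i\Big)-\Lambda t_j\le\psi(V)-(\ell+1)t_j\le\sum_ig_j(v_i).
\]

For \eqref{eq:C2}, fix $v>0$ and write $h=h_v$. We must show that
\begin{equation}\label{eq:goal}
\sum_{j:\ \varphi(t_j)<dv}\lambda_jh(t_j)\le\ell+2 .
\end{equation}
Delete from $\varphi$ the terms with $\varphi(t_j)\ge dv$. This changes neither $\psi(v)$ nor the values of $\varphi$ at the remaining thresholds. It lowers $\varphi$, so it can only increase $h$. We may thus assume that $\varphi(t_j)<dv$ for all $j$.

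Let $P=\sum_j\lambda_j$. The quotient defining $h(t)$ is monotone in $z$ on each interval where $\varphi$ is affine, and tends to $1/P$ at infinity. So $h\ge1/P$, and if $h(t)>1/P$ the supremum is attained in the finite set
\[
Z=\{\psi(v)\}\cup\{t_j:t_j>\psi(v)\},\qquad\text{on which }v\le\varphi<dv .
\]
Put $\tau_0=0$. As long as $h(\tau_i)>1/P$, let $\tau_{i+1}\in Z$ attain the supremum defining $h(\tau_i)$. Then $\tau_{i+1}>(\ell+1)\tau_i$, so the process stops at some $\tau_n$, and $h=1/P$ on $[\tau_n,\infty)$. If $n=0$, the sum in \eqref{eq:goal} equals $1$. Assume that $n\ge1$, and for $0\le i<n$ set
\[
D_i=\tau_{i+1}-\tau_i,\qquad
p_i=\frac{\varphi(\tau_{i+1})-\varphi(\tau_i)}{D_i},\qquad
\chi_i(t)=\frac{(\tau_{i+1}-t)_+-(\tau_i-t)_+}{D_i}.
\]
We have $0<p_0\le\dots\le p_{n-1}\le P$ and $\sum_j\lambda_j\chi_i(t_j)=p_i$. Being convex, $h$ lies below its piecewise affine interpolant:
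\[
h\le h(\tau_n)+\sum_{i<n}\big(h(\tau_i)-h(\tau_{i+1})\big)\chi_i .
\]
With $p_{-1}=0$ and $p_n=P$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_j\lambda_jh(t_j)\le\sum_{i=0}^nh(\tau_i)(p_i-p_{i-1}).
\end{equation}

The term $i=0$ equals $1$, because $h(0)=\tau_1/\varphi(\tau_1)=1/p_0$. The term $i=n$ is at most $1$. For $0<i<n$, the bounds $\tau_i\ge D_{i-1}$ and $\varphi(\tau_{i+1})\ge p_iD_i$ yield
\[
0<h(\tau_i)=\frac{D_i-\ell\tau_i}{\varphi(\tau_{i+1})}\le\frac1{p_i}\Big(1-\frac{\ell D_{i-1}}{D_i}\Big).
\]
In particular $N_i:=p_iD_i/(p_{i-1}D_{i-1})>\ell$. From $(1-x)(1-y)\le(1-\sqrt{xy})^2$ and \eqref{eq:key},
\[
h(\tau_i)(p_i-p_{i-1})
\le\Big(1-\frac{\ell D_{i-1}}{D_i}\Big)\Big(1-\frac{p_{i-1}}{p_i}\Big)
\le\Big(1-\sqrt{\ell/N_i}\Big)^2
\le\ell\,\frac{\log N_i}{\log d}.
\]
Finally,
\[
\prod_{0<i<n}N_i=\frac{p_{n-1}D_{n-1}}{p_0D_0}\le\frac{\varphi(\tau_n)}{\varphi(\tau_1)}\le d .
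\]
The terms $0<i<n$ in \eqref{eq:parts} therefore add up to at most $\ell$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{A matching family of examples}

In the next example the variables have heavy tails, with each order of magnitude contributing equally to the mean. At any one tail level, a suitable coupling exploits $K$ orders of magnitude. A single coupling has on average only one available per level.

\begin{lemma}\label{lem:lower}
Let $N\ge K\ge2$ be integers with $4N^{K-1}/(K-1)\le d$. Then
\[
c_d\le\big(K^{-1/2}+N^{-1/2}\big)^2 .
\]
\end{lemma}

\begin{proof}
Fix an integer $n\ge K$, a real number $w\in[1,N)$, and $\delta=1/(4K)$. Let all marginals equal the law $\mu$ on $\{0,1,N,\dots,N^n\}$ with
\[
\mu(\{N^i\})=\frac{\delta}{dN^i}\qquad(0\le i\le n).
\]
The remaining mass, which is at least $1/2$, sits at $0$. The sum $S=x_1+\dots+x_d$ has mean $(n+1)\delta$ under every coupling. Let $b=w^i$ where $N^i\le S<N^{i+1}$, and $b=0$ where $S=0$.

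For $K-1\le j\le n$ put $m_j=K\delta N^{-j}\le1/4$. We claim that
\begin{equation}\label{eq:Wj}
W(m_j)\ge m_jw^j .
\end{equation}
To see this, we split $N^j$ into parts at random. With probability $1/K$ we keep it whole. Otherwise we cut it into $N$ blocks of size $N^{j-1}$, label the blocks cyclically by $r=1,\dots,K-1$ starting from a uniformly chosen label, and cut each block labelled $r$ into $N^{r-1}$ parts of size $N^{j-r}$. The number of parts is at most
\[
\Big\lceil\frac N{K-1}\Big\rceil\big(1+N+\dots+N^{K-2}\big)\le\frac{4N^{K-1}}{K-1}\le d .
\]
For each $r=0,\dots,K-1$, the expected number of parts of size $N^{j-r}$ is $N^r/K$.

Pad the list of parts with zeros to length $d$, permute it uniformly, and call the resulting law $\pi_j$. Each marginal of $m_j\pi_j$ gives mass $m_jN^r/(Kd)=\mu(\{N^{j-r}\})$ to $N^{j-r}$, and mass at most $1/4$ to $0$. It is thus dominated by $\mu$. Adding a multiple of the product of the residual marginals completes $m_j\pi_j$ to a coupling. Since $b=w^j$ on the support of $\pi_j$, \eqref{eq:Wj} follows.

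Now let $\gamma$ be $c_d$-universal. By \eqref{eq:RU} with $t=w^{j-1}$ and \eqref{eq:Wj},
\[
\Big(\frac Nw\Big)^j\int(b-w^{j-1})_+\dd\gamma\ge K\delta\Big(c_d-\frac1w\Big),\qquad K-1\le j\le n .
\]
At a point where $N^i\le S<N^{i+1}$, only the indices $j\le i$ contribute, so
\[
\sum_j\Big(\frac Nw\Big)^j(b-w^{j-1})_+\le w^i\sum_{j\le i}\Big(\frac Nw\Big)^j\le\frac{S}{1-w/N}.
\]
Integrating gives $(n-K+2)K(c_d-1/w)\le(n+1)/(1-w/N)$. We let $n\to\infty$ and obtain
\[
c_d\le\frac1w+\frac1{K(1-w/N)} .
\]
It remains to take $w=N\sqrt K/(\sqrt K+\sqrt N)$, which lies in $[1,N)$.
\end{proof}

We can now combine the two bounds.

\begin{theorem}\label{thm:main}
For every $d\ge2$ we have $1/c_d\le\ell_d+2$. As $d\to\infty$,
\[
\ell_d+2-\frac1{c_d}\longrightarrow0
\qquad\text{and}\qquad
c_d\sim\frac{\log\log d}{\log d}.
\]
\end{theorem}

\begin{proof}
The inequality follows from Proposition~\ref{prop:reduction} and Lemma~\ref{lem:upper}.

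Put $L=\log d$ and $G(x,\eta)=(x^{-1/2}+e^{-\eta/2})^{-2}$, so that $\ell_d$ is the supremum of $G$ on the curve $x\eta=L$. Taking $\eta=\log L$ gives $\ell_d\ge(1-o(1))L/\log L$. The limits of $G$ at the two ends of the curve are $0$ and $1$, so for large $d$ the supremum is attained at some point $(x,\eta)$.

At this point $x>\ell_d$ and $e^\eta>\ell_d$, whence $x<L/\log\ell_d\le(1+o(1))L/\log L$. Together with the first order condition, this gives
\begin{equation}\label{eq:asym}
\ell_d\sim x\sim\frac L{\log L},\qquad \eta\sim\log x,\qquad e^{\eta}=x\eta^2 .
\end{equation}
Choose
\[
K=\lceil x\rceil+2=x+2+\theta,\qquad N=\Big\lfloor\big((K-1)d/4\big)^{1/(K-1)}\Big\rfloor ,
\]
where $\theta\in[0,1)$. By \eqref{eq:asym},
\[
\log N-\eta=\frac{\log((K-1)/4)-(1+\theta)\eta}{K-1}+O(e^{-\eta})=-(\theta+o(1))\frac\eta x .
\]
In particular $N\sim x\eta^2$, so Lemma~\ref{lem:lower} applies for large $d$. Uniformly on the segment from $(x,\eta)$ to $(K,\log N)$, the partial derivatives $\partial_xG=(G/x)^{3/2}$ and $\partial_\eta G=G^{3/2}e^{-\eta/2}$ equal $1+o(1)$ and $(1+o(1))x/\eta$ respectively. Therefore
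\[
\frac1{c_d}\ge G(K,\log N)=\ell_d+(2+\theta)-\theta+o(1)=\ell_d+2+o(1).
\]
The last assertion now follows from \eqref{eq:asym}.
\end{proof}

The theorem also measures how well partial transport problems alone determine the maximal spectral risk.

\begin{corollary}\label{cor:MA}
Write $\alpha=\int m^{-1}\mathbf 1_{[1-m,1]}\dd\kappa(m)$, where $\kappa$ is a probability measure on $(0,1]$. Then
\[
c_d\int\frac{W(m)}m\dd\kappa(m)\le\max_{\gamma\in\Gamma}\Risk_\alpha(b_\#\gamma)\le\int\frac{W(m)}m\dd\kappa(m),
\]
and $c_d$ cannot be replaced by a larger constant depending only on $d$.
\end{corollary}

\begin{proof}
We have $\Risk_\alpha(b_\#\gamma)=\int E_m(\gamma)m^{-1}\dd\kappa(m)$. This gives the upper bound, and a $c_d$-universal coupling gives the lower one. If the lower bound always held with a constant $c$, then so would \eqref{eq:mix}, and Lemma~\ref{lem:minimax} would give $c\le c_d$.
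\end{proof}

\begin{remark}
The outputs in Lemma~\ref{lem:lower} are non-decreasing functions of a sum of scalar variables. Thus the monotonicity assumed in \cite[Section 4]{EMNP} does not improve the asymptotics once compatibility is dropped. Neither does smoothness: one can spread the atoms over short intervals and take a smooth $b$ which is constant on their products, without changing the set of attainable laws.
\end{remark}

\section{Exact constants for few variables}\label{sec:few}

For small $d$ we use a different splitting. Fix $\Lambda>1$, put $\rho=1-1/d$, and define
\begin{equation}\label{eq:small}
g_j(v)=\big(\psi(v+\rho\varphi(\Lambda t_j))-\Lambda t_j\big)_+ .
\end{equation}
With $r=\Lambda t_j$, this is $H((v-\varphi(r)/d)_+)$, where $H(y)=\psi(\varphi(r)+y)-r$. The function $H$ is increasing and concave with $H(0)=0$, hence subadditive. Therefore
\[
\psi\Big(\sum_iv_i\Big)-r\le H\Big(\sum_i\big(v_i-\varphi(r)/d\big)_+\Big)\le\sum_ig_j(v_i),
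\]
which is \eqref{eq:C1}. Moreover $g_j(0)=0$, and for $v>0$ we have $\sum_j\lambda_jg_j(v)=vJ(\varphi/v)$, where
\[
J(\varphi)=\sum_j\lambda_j(z_j-\Lambda t_j)_+,\qquad z_j=\psi\big(1+\rho\varphi(\Lambda t_j)\big).
\]
So \eqref{eq:C2} reduces to the bound $J\le\Lambda$. Note that $z_j-\Lambda t_j$ has the sign of $d-\varphi(\Lambda t_j)$.

We call $\varphi$ a \emph{chain} if $t_0=0$, $t_{j+1}=z_j$ for all $j<k$, and $\varphi(\Lambda t_k)<d$.

\begin{lemma}\label{lem:chain}
For every stop-loss function $\varphi$ there is a chain $\tilde\varphi$, with at most as many thresholds, such that $J(\varphi)\le J(\tilde\varphi)$.
\end{lemma}

\begin{proof}
We argue by induction on the number of thresholds. Suppose first that $\varphi(\Lambda t_k)\ge d$, so that the last term of $J$ vanishes. If $k=0$, then $J=0$ and the chain $z\mapsto z$ will do. If $k\ge1$, let $\hat\varphi=\varphi-\lambda_k(\cdot-t_k)_+$. Whenever $z_j\ge\Lambda t_j$,
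\[
\hat\varphi(z_j)-\rho\hat\varphi(\Lambda t_j)\le\varphi(z_j)-\rho\varphi(\Lambda t_j)=1,
\]
so passing to $\hat\varphi$ does not decrease $z_j$. Hence $J(\varphi)\le J(\hat\varphi)$, and the induction hypothesis applies.

Otherwise, keep the weights fixed and maximize the continuous function $J=\sum_j\lambda_j(z_j-\Lambda t_j)$ over the compact set
\[
\{t\in\R^{k+1}:0\le t_0\le\dots\le t_k,\ \varphi_t(\Lambda t_k)\le d\}.
\]
Choose a maximizer $t$ of largest Euclidean norm. If two thresholds coincide, the induction hypothesis applies. The case $\varphi_t(\Lambda t_k)=d$ was treated above. In the remaining case, $z_j>t_j$ for all $j$ and $z_0<\dots<z_k$.

Consider the relations of the form $t_0=0$ or $z_j=t_i$ which hold at $t$. There are at most $k+1$ of them, and there are exactly $k+1$ only if $\varphi_t$ is a chain. Suppose that there are at most $k$. For $t'$ near $t$, set
\[
L_j(t')=\sum_{i:\ t_i\le\Lambda t_j}\lambda_i(\Lambda t_j'-t_i'),\qquad
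\zeta_j(t')=\psi_{t'}\big(1+\rho L_j(t')\big).
\]
The function $L_j$ is linear and $L_j(t')\le\varphi_{t'}(\Lambda t'_j)$. Thus $\zeta_j(t')\le z_j(t')$, with equality at $t$.

The relation $\zeta_j(t')=t_i'$ is the affine equation $\sum_{l<i}\lambda_l(t_i'-t_l')=1+\rho L_j(t')$. Hence there is a line through $t$ along which all our relations persist near $t$, with $\zeta_j$ in place of $z_j$. Near $t$, this line stays in the feasible set and every $\zeta_j$ is affine on it. Indeed, either $\zeta_j$ equals some $t'_i$, or $z_j$ is not a threshold and
\[
\sum_{i:\ t_i<z_j}\lambda_i(\zeta_j-t_i')=1+\rho L_j(t').
\]
So on a segment around $t$, the function $J$ has an affine minorant which touches it at $t$. By maximality, the minorant is constant and the segment consists of maximizers. This contradicts the choice of $t$.
\end{proof}

\begin{theorem}\label{thm:small}
Let $c=(1+d^{-1/2})/2$. For every $d\ge2$ and any two levels $m,m'$, there is a coupling with $E_m\ge cW(m)$ and $E_{m'}\ge cW(m')$, and no larger constant has this property. If $d\le4$, then $c_d=c$.
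\end{theorem}

\begin{proof}
We begin with sharpness, extending the three-edge example of \cite{HR,MSS}. Take Bernoulli marginals of parameter $1/d$ and $S=\sum_ix_i$. Let $b$ be $0$, $1$ or $\sqrt d$ according as $S=0$, $0<S<d$ or $S=d$. The coupling with $S\equiv1$ gives $W(1)\ge1$, and the comonotone coupling gives $W(1/d)\ge d^{-1/2}$. For an arbitrary coupling $\gamma$, put $y=d\,\gamma(S=d)$. Since $S$ has mean one, $y\le1$ and
\[
E_1(\gamma)\le1-y+\frac y{\sqrt d},\qquad \sqrt d\,E_{1/d}(\gamma)\le y+\frac{1-y}{\sqrt d}.
\]
The right hand sides add up to $2c$, so one of them is at most $c$.

For the converse, write $s=\sqrt d$, $Q=s+1$, $\Lambda=1/c=2s/Q$ and $\varepsilon=\Lambda-1$, so that $d-1=\varepsilon Q^2$. By Proposition~\ref{prop:reduction} and Lemma~\ref{lem:chain}, it suffices to prove $J\le\Lambda$ for chains with $k\le1$, and for all chains when $d\le4$.

If $k=0$, then $J=1$. Otherwise $\lambda_0t_1=\varphi(z_0)=1$, and after rescaling the variable $z$ we may assume that $\lambda_0=t_1=1$. On $[t_j,z_j]$, which contains $\Lambda t_j$, the function $\varphi$ has slope $P_j=\lambda_0+\dots+\lambda_j$. Consequently
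\[
J=1+\sum_{j=1}^k\Big(1-\frac{P_{j-1}}{P_j}\Big)r_j,\qquad r_j:=1-\frac{\varphi(\Lambda t_j)}d>0 .
\]
Since $\varphi(\Lambda)=1+\varepsilon P_1$, we have $r_1=\varepsilon(Q^2-P_1)/d$, and
\begin{equation}\label{eq:two}
1+\Big(1-\frac1{P_1}\Big)r_1=\Lambda-\frac\varepsilon d\,\frac{(Q-P_1)^2}{P_1}.
\end{equation}
This settles the case $k=1$ for every $d$.

Now let $d\le4$. By convexity $\varphi(\Lambda t)\ge\Lambda\varphi(t)$, so $\varphi(t_{j+1})\ge1+\beta\varphi(t_j)$ with $\beta=\rho\Lambda=2-2/s$. If $k\ge3$, it follows that
\[
d>\varphi(\Lambda t_3)\ge\Lambda(1+\beta+\beta^2).
\]
This is impossible, since the right hand side exceeds $2.2$ for $d=2$, exceeds $3.2$ for $d=3$, and equals $4$ for $d=4$.

There remains the case $k=2$. Put
\[
A=\rho(Q^2-P_1),\qquad B=P_1t_2=\Lambda P_1+r_1\ge P_1 .
\]
From $\varphi(\Lambda t_2)=\varphi(\Lambda)+r_1+\varepsilon P_2t_2$ we get $r_2=\frac\varepsilon d(A-BP_2/P_1)$. In particular $A>B$, and the arithmetic--geometric mean inequality gives
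\[
\Big(1-\frac{P_1}{P_2}\Big)r_2\le\frac\varepsilon d\big(\sqrt A-\sqrt B\big)^2\le\frac\varepsilon d\,\frac{(A-B)^2}{4P_1}.
\]
Substituting the values of $\rho$, $\Lambda$ and $r_1$, we find
\[
A-B=(s-2)(s+1)+\Big(3-\frac2s\Big)(Q-P_1).
\]
As $1<s\le2$ and $A>B$, this forces $Q>P_1$ and $A-B\le2(Q-P_1)$. The term $j=2$ of $J$ is therefore at most the quantity subtracted in \eqref{eq:two}, and $J\le\Lambda$.
\end{proof}

\begin{remark}
For $d\le4$, the guarantee for all spectral risk measures is thus the same as for the mean together with one expected shortfall. By Theorem~\ref{thm:main} this fails for large $d$. We do not know the first $d$ at which it fails.
\end{remark}

\section{Value at Risk}

No guarantee of the above kind can hold for quantiles, since an increasing change of the output distorts their ratios arbitrarily. It is natural to compare tail probabilities instead. Define
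\[
A_d=\inf_{y>0}\frac{(y+d)\log(1+y)}{y}.
\]
Then $A_2=2$. For $d\ge3$, the infimum equals $(y+d)^2/(d(y+1))$, where $y$ is the positive root of $y^2=d((y+1)\log(y+1)-y)$.

Vovk and Wang \cite{VW}, building on \cite{WW}, proved that $A_d\sim\log d$ and that $A_d$ times the harmonic mean is a precise merging function for $p$-values. Explicitly, for uniform marginals on $(0,1]$,
\begin{equation}\label{eq:VW}
\sup_{\gamma\in\Gamma}\gamma\Big(\sum_i\frac1{x_i}\ge t\Big)=\frac{dA_d}t\qquad\text{for all }t>dA_d .
\end{equation}
For $d=2$, this value is attained by coupling antithetically on $(0,4/t)$. We show that the same constant governs every output and all marginals.

\begin{theorem}
For any marginals and any upper semicontinuous $b:X_1\times\dots\times X_d\to\R$, there is a $\gamma^*\in\Gamma$ such that
\[
\gamma^*(b\ge t)\ge\frac1{A_d}\max_{\gamma\in\Gamma}\gamma(b\ge t)\qquad\text{for all }t\in\R .
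\]
The constant is optimal for every $d$.
\end{theorem}

\begin{proof}
Fix $t_1<\dots<t_q$ and weights $\lambda_j\ge0$. Let $f=\sum_j\lambda_j\mathbf 1_{\{b\ge t_j\}}$, and take $u_i\ge0$ with $f(x)\le\sum_iu_i(x_i)$. For $y>0$ we use the test function of Embrechts and Puccetti \cite{EP},
\[
g(v)=\min\Big\{1,\frac{((y+d)v-1)_+}{y}\Big\}.
\]
It satisfies $\sum_ig(v_i)\ge1$ whenever $\sum_iv_i\ge1$, and
\[
\int_0^\infty g(u/s)\dd s=u\int_0^\infty\frac{g'(v)}v\dd v=u\,\frac{(y+d)\log(1+y)}y .
\]
The sets $\{b\ge t_j\}$ are nested, so
\[
\sum_j\lambda_j\max_\gamma\gamma(b\ge t_j)=\int_0^\infty\max_\gamma\gamma(f\ge s)\dd s\le\sum_i\int\!\!\int_0^\infty g(u_i/s)\dd s\dd\mu_i .
\]
Optimizing over $y$ and the $u_i$, we see from \eqref{eq:duality} that the left hand side is at most $A_d\max_\gamma\sum_j\lambda_j\gamma(b\ge t_j)$. The maps $\gamma\mapsto\gamma(b\ge t)$ are affine and upper semicontinuous, so the argument of Lemma~\ref{lem:minimax} produces $\gamma^*$.

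For optimality, take uniform marginals on $(0,1]$ and $b=\sum_i1/x_i$. Suppose that some $\gamma^*$ satisfies the conclusion with $\theta$ in place of $1/A_d$. By \eqref{eq:VW}, for $R>dA_d$,
\[
\theta\,dA_d\log\frac R{dA_d}\le\int_0^R\gamma^*(b\ge t)\dd t\le d\int_0^1\min\{1/x,R\}\dd x=d(1+\log R).
\]
Letting $R\to\infty$ gives $\theta\le1/A_d$.
\end{proof}

In terms of quantiles, the Value at Risk under $\gamma^*$ at tail level $m/A_d$ is at least the worst case Value at Risk at level $m$, for all $m\in(0,1)$ simultaneously.

\begin{thebibliography}{99}

\bibitem{CMN} A. Cances, Q. M\'erigot and L. Nenna. Particle method for a nonlinear multimarginal optimal transport problem. arXiv:2603.25584, 2026.

\bibitem{EP} P. Embrechts and G. Puccetti. Bounds for functions of dependent risks. \emph{Finance Stoch.} 10, 2006.

\bibitem{EMNP} H. Ennaji, Q. M\'erigot, L. Nenna and B. Pass. Robust risk management via multi-marginal optimal transport. arXiv:2211.07694, 2022.

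\bibitem{GHS} M. Ghossoub, J. Hall and D. Saunders. Maximum spectral measures of risk with given risk factor marginal distributions. arXiv:2010.14673, 2020.

\bibitem{HR} R. Hassin and S. Rubinstein. Robust matchings. \emph{SIAM J. Discrete Math.} 15, 2002.

\bibitem{KM} N. Kakimura and K. Makino. Robust independence systems. \emph{SIAM J. Discrete Math.} 27, 2013.

\bibitem{Kel} H. G. Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete} 67, 1984.

\bibitem{KT} Y. Kobayashi and K. Takazawa. Randomized strategies for cardinality robustness in the knapsack problem. \emph{Theoret. Comput. Sci.} 699, 2017.

\bibitem{Kus} S. Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.} 3, 2001.

\bibitem{LWWZ} H. Liu, B. Wang, R. Wang and S. C. Zhuang. Distorted optimal transport. arXiv:2308.11238, 2023.

\bibitem{MWW} T. Mao, R. Wang and Q. Wu. Model aggregation for risk evaluation and robust optimization. arXiv:2201.06370, 2022.

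\bibitem{MSS} J. Matuschke, M. Skutella and J. A. Soto. Robust randomized matchings. \emph{Math. Oper. Res.} 43, 2018.

\bibitem{RU} R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance} 26, 2002.

\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.

\bibitem{VW} V. Vovk and R. Wang. Combining $p$-values via averaging. \emph{Biometrika} 107, 2020.

\bibitem{WW} B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. \emph{J. Multivariate Anal.} 102, 2011.

\end{thebibliography}
\end{document}
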